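# Exponential Indifference Pricing of a Book of American Calls on One Markov-Modulated Stock Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies the exponential utility indifference price of \(N\) American calls with different strikes and maturities. The calls are written on one non-traded stock with regime-switching lognormal dynamics, and the interest rate is zero. When the market is part of the input, computing the price to inverse-polynomial accuracy is PSPACE-hard for long calls alone, even if risk aversion times the total strike is polynomially small. When the book may also hold long and short European calls, finding the sign of the price is PSPACE-hard in every fixed market with imperfect correlation, including the one-regime market. In that setting, the strong exponential time hypothesis excludes running time \((2-\varepsilon)^N\) times a polynomial, and the problem with divisible exercise is coNP-hard.

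## I. INTRODUCTION

A holder who cannot hedge perfectly does not value her options one at a time. Each exercise changes the risk she carries, and hence the best time to exercise the others. For \(N\) identical options this interaction is manageable. Leung [1] reduces the problem in a regime-switching market to a chain of \(N\) systems of variational inequalities (VIs); see also [2] and [3], and [4]–[6] for divisible positions.

Employees, however, receive grants with different strikes and maturities. The same recursion then needs one system for each of the \(2^N\) subsets of the book. Henderson, Sun and Whalley [7] proved that calls with comonotone strikes, maturities and vesting dates should be exercised in order of strike, which restores a chain. Without such an order, portfolio exercise problems have been approached by learning methods [8], [9]. This leaves the question of whether an ordering rule, an index or a dual formula can price every book of calls efficiently.

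In this paper, we show that none can, unless P = PSPACE. Our first theorem concerns long calls only. The regime-switching market is part of the input, and the holder may be almost risk neutral. By contrast, an exactly risk-neutral holder solves \(N\) separate stopping problems.

Our second theorem shows that a complicated market is not needed. Fix any market of [1] with zero interest and imperfect correlation, for instance two correlated geometric Brownian motions. If the book may include static long and short positions in European calls, then even the sign of its price is PSPACE-hard to find. In this setting, the base 2 in \(2^N\) cannot be lowered under the strong exponential time hypothesis (SETH). Divisible exercise makes the problem convex, but leaves it coNP-hard.

Earlier hardness results for option pricing rely on general path-dependent payoffs [10] or on unbounded compounding [11]. Here every contract is a plain call on the same stock. We borrow from the complexity theory of sequential decisions the idea of storing a truth assignment in the remaining resources and checking a random constraint; see [12]–[14]. We also use the entropy inequality behind the duality in [15] and [1]. The new steps are to test arbitrary linear constraints with a single stock price, and to arrange the tests in the time-price plane so that one diffusion can perform them.

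Section II formulates the problem and the results. Section III introduces a finite exercise game. Section IV treats long calls under regime switching, and Section V treats fixed markets.

## II. THE INDIFFERENCE PRICE OF A BOOK OF AMERICAN CALLS

We use the market of [1], with horizon 1 and zero interest. Let \(\xi\) be an irreducible finite-state Markov chain with a given initial state. Let \(W,\tilde W\) be independent Brownian motions, independent of \(\xi\). The filtration is the augmented one generated by these processes. The traded asset \(S\) and the non-traded stock \(Y\) satisfy

\[
dS_t/S_t=\mu(\xi_t)\,dt+\sigma(\xi_t)\,dW_t,
\]
\[
dY_t/Y_t=\nu(\xi_t)\,dt+\eta(\xi_t)\Big(\rho(\xi_t)\,dW_t+\sqrt{1-\rho^2(\xi_t)}\,d\tilde W_t\Big),
\]

with \(\sigma,\eta>0\) and \(|\rho|<1\) in each regime. A hedge is a progressive process \(\theta\) with \(\mathbb E\int_0^1\theta_t^2dt<\infty\). Its gain is \(G_t=\int_0^t\theta\,dS/S\).

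A *book* consists of \(N\) long American calls on one share each, with strikes \(K_k>0\) and maturities \(T_k\le1\), and a static part. The static part consists of cash and long or short European calls on \(Y\), with bounded total payoff \(X^0\). Stopping times \(\tau_k\le T_k\) produce the payoff

\[
X=X^0+\sum_{k=1}^N (Y_{\tau_k}-K_k)^+ .
\]

**Definition 1:** For risk aversion \(\gamma>0\), the indifference price of the book is

\[
p=-\frac1\gamma\log\frac{w}{w_0},\qquad w=\inf_{\theta,\tau}\mathbb E\,e^{-\gamma(G_1+X)},\qquad w_0=\inf_\theta\mathbb E\,e^{-\gamma G_1}.
\]

The divisible price \(\bar p\ge p\) is defined in the same way when each call may be exercised in fractions, according to an adapted nondecreasing right-continuous process.

The Merton factor \(w_0\in(0,1]\) does not depend on the book, and equals 1 if \(\mu\equiv0\).

All input numbers are rationals whose numerators and denominators are written in unary. Hardness therefore cannot come from exponentially large data or exponentially fine accuracy. SETH [16] asserts that for every \(\varepsilon\in(0,1)\) there is a \(k\) such that \(k\)-SAT in \(N\) variables cannot be decided in time \(O((2-\varepsilon)^N)\).

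**Theorem 2:** Fix an integer \(h\ge0\). Given a market, a book, \(\gamma\) and \(\varepsilon>0\), it is PSPACE-hard to compute \(p\) within \(\varepsilon\). This holds even when

\[
X^0=0,\qquad \mu\equiv\rho\equiv0,\qquad \gamma\sum_kK_k\le N^{-h}.
\]

**Theorem 3:** Fix \(\gamma>0\), the chain \(\xi\), and any coefficients \(\mu,\sigma,\nu,\eta,\rho\) as above. Let the input be the spot price \(Y_0\) and a book.

(a) It is PSPACE-hard to distinguish \(p\ge1\) from \(p\le-1\).

(b) It is coNP-hard to distinguish \(\bar p\ge1\) from \(\bar p\le-1\).

(c) Under SETH, there is no \(\varepsilon\in(0,1)\) for which the problem in (a) can be solved in time \((2-\varepsilon)^N\) times a polynomial in the input length.

## III. AN EXERCISE GAME

**Definition 4:** A *network* for \(N\) calls is a directed graph with layers \(0,\dots,D\), where \(D>2N\), and arcs between consecutive layers. Every node lies on a *play*, that is, a path from layer 0 to layer \(D\). A node \(v\) has an integer price \(y(v)\in[1,\Lambda]\) and an integer fee \(f(v)\in[-F,F]\), where \(F\ge1\). Layer 0 is a single root with price 3 and no fee. The strike and expiry step of call \(k\) are

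\[
K_k=k+4,\qquad \ell_k=D-2k+2 .
\]

In step \(\ell\), an arc \((v_{\ell-1},v_\ell)\) is selected and shown to the holder. She may then exercise remaining calls with \(\ell_k\ge\ell\) at the stock price \(\max\{y(v_{\ell-1}),y(v_\ell)\}\). Her *score* is the sum of her option payoffs and the fees along the play.

Strategies are nonanticipating, and use whole calls unless we call them divisible. A strategy is *plain* if it exercises call \(k\) only in a step with \(\ell<\ell_k\) and \(y(v_\ell)\ge y(v_{\ell-1})\). General strategies will bound what a continuous-time holder can do, while plain ones can be copied by her.

Let \(z\in[0,1]^N\) record the amounts exercised so far. Exercise at a price of at most 4 pays nothing, so we disregard it when bounding the performance of strategies.

An *exit* is an unbranched path that leaves a node of price at most 4 before layer \(D-2N\) and runs to the last layer. Only its first new node carries a fee. We use two kinds.

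- In a *collapse*, the price stays at or below 3, and the remaining calls pay nothing.
- A *rally* has a level \(H\ge N+4\) and a profile \(\psi_1\ge\dots\ge\psi_N\ge0\). Its price is \(H\) through layer \(D-2N\), and \(H+\psi_k\) in layers \(\ell_k-1\) and \(\ell_k\).

Prices in a rally do not decrease. A holder who enters it in state \(z\) therefore collects at most

\[
\sum_k(1-z_k)(H+\psi_k-K_k) \tag{1}
\]

from her remaining calls. She attains (1) by exercising call \(k\) in step \(\ell_k-1\).

To store Boolean variables \(x_1,\dots,x_n\), we take \(N=4n\). An *honest* holder exercises

\[
\{4i-2,\,4i-1\}\ \text{ if }x_i=1,\qquad \{4i-3,\,4i\}\ \text{ if }x_i=0, \tag{2}
\]

and collects (1) in rallies. Both choices in (2) use two calls with total strike \(8i+5\).

## IV. LONG CALLS UNDER REGIME SWITCHING

### A. Auditing the Remaining Calls

By Shamir's theorem [17], every language in PSPACE has a polynomial-length interactive proof in which the verifier sends fair random bits and decides in polynomial time. Members are accepted with probability 1. Nonmembers are accepted with probability at most \(1/2\), whatever the prover does.

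Adding one variable per gate expresses acceptance by clauses of at most three literals. A clause holds exactly when the sum of its literals and two new Boolean variables can be made equal to 3. We obtain variables \(x_1,\dots,x_n\), each either *random* or *chosen*, and \(m\) linear equations. Each equation has at most five nonzero coefficients, all \(\pm1\), and a right side in \([0,3]\). For a member, some nonanticipating choice rule always satisfies the system. For a nonmember, every rule fails with probability at least \(1/2\).

**Lemma 5:** Let \(q=6n(3n+m+1)\). One can construct in polynomial time a network with transition probabilities \(\pi^0\ge1/q\) on its arcs, such that the root has one outgoing arc and each play carries a single fee, lying in \([-3\sum_kK_k,0]\). Moreover:

(i) for a member, a plain strategy scores 0 on every play;

(ii) for a nonmember, every strategy and every \(\gamma>0\) satisfy

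\[
\mathbb E^{\pi^0}e^{-\gamma\cdot\mathrm{score}}\ge1+\frac{\gamma^2}{4q}.
\]

*Proof:* Put \(R=N+5\), \(g_k=R-K_k=N+1-k\) and \(\Gamma=\sum_kg_k\). The root leads to hub 1. From hub \(i\), of price 3, the play visits a peak of price \(R\) and then a trough of price 3. If \(x_i\) is random, there are two equally likely copies of this route, labelled \(\zeta=0,1\).

Each trough of stage \(i\) has a list of equations of the form \(\alpha\cdot z=\beta\):

- for each \(l\le i\), the equations \(z_{4l-3}=z_{4l}\), \(z_{4l-2}=z_{4l-1}\) and \(z_{4l-3}+z_{4l-2}=1\);
- if \(x_i\) is random, the equation \(z_{4i-2}=\zeta\);
- if \(i=n\), the \(m\) given equations, with \(z_{4l-2}\) in place of \(x_l\).

With probability \(1/(n-i+1)\) the trough starts an *audit*. Otherwise it leads to hub \(i+1\). Thus the audit stage is uniform on \(\{1,\dots,n\}\).

An audit draws an equation uniformly from the list. It then enters a collapse with probability \(2/3\), or one of two rallies with probability \(1/6\) each. The rallies have level \(R\) and profiles \(2g\pm\alpha\), which are positive and nonincreasing.

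Let \(a_i\le\Gamma/2\) be the honest value of \(g\cdot z\) after stage \(i\). By (2), it does not depend on the assignment. Give the collapse the fee \(-a_i\), and the rallies the fees

\[
-\Big[3\Gamma-2a_i\pm\Big(\sum_k\alpha_k-\beta\Big)\Big].
\]

These lie in the stated range, because \(|\sum_k\alpha_k-\beta|\le8\), \(\Gamma\ge10\) and \(\sum_kK_k=\Gamma+4N\).

Write \(A=g\cdot z-a_i\). By (1), the score is at most

\[
\Sigma=\begin{cases}A&\text{in the collapse},\\ -2A\pm(\beta-\alpha\cdot z)&\text{in the rallies},\end{cases} \tag{3}
\]

with equality for the honest holder. This proves (i).

For every \(z\), the variable \(\Sigma\) has mean zero over the three exits. If the drawn equation fails, then \(\Sigma\) is integer-valued and not identically zero, so one exit has \(\Sigma\le-1\).

Now fix a strategy, and draw all labels \(\zeta\) in advance. Setting each chosen variable \(x_i\) equal to \(z_{4i-2}\) at stage \(i\) defines a nonanticipating rule. If all lists are satisfied, then block \(i\) has exactly two exercised calls from stage \(i\) onward. It therefore never changes again, and the rule satisfies the system. For a nonmember, some listed equation consequently fails with probability at least \(1/2\). Hence \(\Sigma\le-1\) with probability at least \(1/(2q)\). The inequality \(e^{-x}\ge1-x+(x^-)^2/2\) gives (ii). ∎

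Under \(\pi^0\), every call has the same expected payoff in an audit as at a peak. A risk-neutral holder would not care which calls she kept. A risk-averse holder wants to remove the noise in (3), and this requires her to solve the equations.

### B. Realization by a Regime-Switching Market

*Proof of Theorem 2:* Take the network of Lemma 5, and set

\[
\gamma=N^{-h}\Big/\sum_kK_k,\qquad \kappa=\frac{\gamma^2}{4q},\qquad \delta=\frac{\kappa}{100}.
\]

*Step 1: removing the fees.* Put \(Z(v)=1\) on the last layer, and recursively define

\[
Z(v)=\sum_{v'}\pi^0(v,v')e^{-\gamma f(v')}Z(v').
\]

Then \(1\le Z(v)\le e^3\). Write \(Z\) for the value at the root. The numbers \(\pi^0(v,v')e^{-\gamma f(v')}Z(v')/Z(v)\) are transition probabilities, each at least \(e^{-3}/q\). Approximate them within a factor \(e^{\pm\delta/D}\) by transition probabilities \(\pi\) with a common denominator of polynomial size.

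If \(O\) is the option payoff of a strategy, then \(Z\,\mathbb E^\pi e^{-\gamma O}\) is within a factor \(e^{\pm\delta}\) of \(\mathbb E^{\pi^0}e^{-\gamma\cdot\mathrm{score}}\).

*Step 2: the market.* Let \(L\) be a large integer. Replace each arc by \(L\) regimes visited in succession, each left at rate \(LD\). At the end of an arc, the chain selects the next arc according to \(\pi\). After the last layer it returns to its initial regime, which makes it irreducible.

Take \(\mu=\rho=0\), \(\sigma=1\) and \(\eta=1/L\). On the regimes of the arc \((v,v')\), let \(\nu\) be a multiple of \(1/L\) within \(1/L\) of \(D\log(y(v')/y(v))\). Set \(Y_0=3\), keep the strikes \(K_k\), and let \(T_k=(\ell_k-\tfrac12)/D\). For convenience, we let the processes run past time 1, with \(\theta=0\) there.

Let \(t_\ell\) be the time of jump number \(\ell L\), and let \(\Omega_0\) be the event

\[
\max_{\ell\le D}|t_\ell-t_{\ell-1}-1/D|\le L^{-1/3},\qquad \sup_{t\le2}|\tilde W_t|\le L^{1/2}.
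\]

All regimes have the same exit rate, so \(\Omega_0\) is independent of the play. Chebyshev's and Doob's inequalities give \(P(\Omega_0^c)\le3L^{-1/3}\).

On \(\Omega_0\), for \(L\ge D^3\) and up to time \(t_D\), the process \(\log Y\) differs by \(O(D^2\Lambda L^{-1/3})\) from the linear interpolation of the points \((t_\ell,\log y(v_\ell))\). Hence a polynomial \(L\) ensures that \(P(\Omega_0^c)\le\delta\) and that, on \(\Omega_0\),

\[
|Y_{t_\ell}-y(v_\ell)|\le\delta,\qquad \sup_{[t_{\ell-1},t_\ell]}Y\le\max\{y(v_{\ell-1}),y(v_\ell)\}+\delta,\qquad t_{\ell_k-1}<T_k<t_{\ell_k}. \tag{4}
\]

*Step 3: members.* The holder takes \(\theta=0\) and copies the plain strategy at the times \(t_\ell\). By (4), \(X\ge O-N\delta\) on \(\Omega_0\), and \(X\ge0\) always. Since \(\gamma N\le1\),

\[
Zw\le e^{2\delta}+e^3\delta\le1+\kappa/4. \tag{5}
\]

*Step 4: nonmembers.* Fix a hedge and exercise times. Condition on \(\tilde W\) and on all holding times of \(\xi\), within \(\Omega_0\). The gain \(G\) remains a continuous martingale, and the arcs are still drawn according to \(\pi\).

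Assign exercises in \([t_{\ell-1},t_\ell)\) to step \(\ell\). Let \(z^\ell\) and \(O_\ell\) be the resulting state and accumulated game payoff. By (4), \(X\le O_D+N\delta\).

Let \(\omega(v,z)\) be the least expected value of \(\exp(-\gamma\cdot\text{remaining option payoff})\) in the game. It satisfies

\[
\omega(v,z)=\sum_{v'}\pi(v,v')\min_{z'}e^{-\gamma\,\mathrm{gain}(v,v',z,z')}\,\omega(v',z'),
\]

where \(z'\) ranges over the permitted exercises in that step. We claim that the expectation of

\[
e^{-\gamma(G_{t_\ell}+O_\ell)}\,\omega(v_\ell,z^\ell)
\]

is nondecreasing in \(\ell\). To see this, first bound the exercise in step \(\ell\) by the minimum above, which is known once the arc is drawn. Next apply conditional Jensen's inequality to the increment of \(G\). Finally average over the arc.

Jensen's inequality also handles any trading after \(t_D\). With Step 1 and Lemma 5(ii), we obtain

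\[
Zw\ge(1-\delta)e^{-2\delta}(1+\kappa)\ge1+3\kappa/4. \tag{6}
\]

Here \(w_0=1\). Thus (5) and (6) separate the prices in the two cases by at least \(\kappa/(4\gamma)\), around a threshold that can be approximated in polynomial time. Taking \(\varepsilon=\kappa/(16\gamma)\) completes the reduction. ∎

## V. BOOKS IN A FIXED MARKET

In Section IV, the regime remembers which test is being performed. In a fixed market, we store that information in the stock price. Since the price is continuous, the routes of the network must not cross.

### A. Planar Networks

**Definition 6:** A network is *planar* if the nodes of each layer have distinct prices, and the arcs of each step split into complete bipartite groups with pairwise disjoint price intervals. The price interval of a group is the convex hull of the prices of its nodes.

**Proposition 7:** Fix a market and \(\gamma\) as in Theorem 3. Given a planar network and \(\kappa\) with \(1/\kappa\in\mathbb N\), one can construct a spot price and a book with \(N\) American calls, in time polynomial in \(D,\Lambda,F,1/\kappa\), such that:

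(i) if a plain strategy scores at least 0 on every play, then \(p\ge1\);

(ii) if no strategy scores at least \(-\kappa\) on every play, then \(p\le-1\). If this holds for divisible strategies too, then \(\bar p\le-1\).

*Proof:* Below, \(C\) denotes constants depending only on the market and \(\gamma\). Put

\[
\delta=\frac{\kappa}{16N},\qquad M=(C_0D\Lambda F/\kappa)^6,
\]

where \(C_0\) is a sufficiently large integer constant of this kind. Take \(Y_0=3M\), strikes \(MK_k\) and maturities \((\ell_k-\tfrac12)/D\). Write \(\hat Y=Y/M\).

The *monitoring dates* are the multiples of \(1/(DM^2)\) in \((0,1]\). For \(t=\ell/D\), let \(I_t\) be the set of prices in layer \(\ell\). For \(t\) strictly between \((\ell-1)/D\) and \(\ell/D\), let \(I_t\) be the union of the price intervals of step \(\ell\). At each monitoring date the static part pays

\[
MDF\,\min\Big\{1,\big(\operatorname{dist}(\hat Y_t,I_t)/\delta-1\big)^+\Big\}. \tag{7}
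\]

At \(t=\ell/D\) it also pays \(Mf_\ell(\hat Y_t)\). Here \(f_\ell\) equals \(f(v)\) within distance \(1/4\) of each price \(y(v)\) in layer \(\ell\), is linear in between, and is constant outside.

These payoffs are bounded, continuous and piecewise linear. They are therefore portfolios of cash and European calls, of polynomial size. Note that \(X\ge-MDF\) always, and that \(X\ge0\) if (7) is ever paid in full.

*Lower bound.* Assume the hypothesis of (i). Suppose that (7) is never paid in full, and that \(\hat Y\) moves by at most \(1/2\) between consecutive dates. The price intervals of a step are at distance at least 1 from each other, and \(2\delta\le1/8\). So \(\hat Y\) stays near a single interval at all dates of that step, including both ends. The nodes nearest to \(\hat Y_{\ell/D}\) therefore form a play.

The holder copies the plain strategy at the times \(\ell/D\) for as long as these nodes form a path. In the case just described, she receives \(X\ge-2MN\delta=-M\kappa/8\).

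The only remaining case in which \(X\) can be negative is that (7) is never paid in full and some move exceeds \(1/2\). Then an increment of \(\log Y\) over a period \(1/(DM^2)\) exceeds \(1/(2\Lambda+2)\) in absolute value. The coefficients are bounded, so the exponential martingale inequality bounds the probability of this case by

\[
2DM^2\exp\Big(-\frac{DM^2}{C\Lambda^2}\Big)\le e^{-\gamma MDF}.
\]

With \(\theta=0\), we get \(w\le e^{\gamma M\kappa/8}+1\), and hence

\[
p\ge-M\kappa/8-C. \tag{8}
\]

*Upper bound.* Assume the hypothesis of (ii). Backward induction gives a rule for selecting the next arc from \((v,z)\) that holds every exercise sequence to a score below \(-\kappa\). In the divisible case, the value functions are continuous in \(z\), so the rule can be taken Borel.

Fix an exercise policy. Assign exercises in \(((\ell-1)/D,\ell/D]\) to step \(\ell\), and those at time 0 to step 1. The rule then generates a play, with \(v_\ell\) known at time \((\ell-1)/D\). Let \(\bar y_t\) be the log-linear interpolation of its prices, and put \(U_t=\log(\hat Y_t/\bar y_t)\).

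Set \(a=M^{1/3}\), \(\bar\eta=\max\eta\) and \(\lambda=\mu/\sigma\). Define \(Q\) by the stochastic exponential of \(-\int\lambda(\xi)\,dW-\int\phi\,d\tilde W\). Choose the adapted process \(\phi\) so that, for a \(Q\)-Brownian motion \(B\),

\[
dU_t=-\tfrac12a\bar\eta^2\operatorname{sgn}(U_t)\,dt+\eta(\xi_t)\,dB_t .
\]

Since \(\eta\sqrt{1-\rho^2}\) is bounded away from zero, this is possible with \(|\phi|\le C(a+D\Lambda)\). The relative entropy therefore satisfies

\[
H(Q|P)=\tfrac12\mathbb E^Q\int_0^1\big(\lambda^2(\xi_t)+\phi_t^2\big)dt\le CM^{2/3}.
\]

The density of \(Q\) is square integrable. By the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, every hedging gain is a \(Q\)-martingale. Jensen's inequality now gives, for every hedge,

\[
-\frac1\gamma\log\mathbb E\,e^{-\gamma(G_1+X)}\le\mathbb E^QX+\frac1\gamma H(Q|P). \tag{9}
\]

By Itô's formula, the drift of \(\cosh(aU)\) is at most

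\[
\tfrac12a^2\bar\eta^2\big(\cosh(aU)-|\sinh(aU)|\big)\le\tfrac12a^2\bar\eta^2.
\]

With \(U^*=\sup_{t\le1}|U_t|\), optional stopping yields

\[
Q(U^*\ge u)\le(2+a^2\bar\eta^2)e^{-au},\qquad u>0. \tag{10}
\]

Let \(u_0=\delta/(2\Lambda)\). On \(\{U^*<u_0\}\) we have \(|\hat Y-\bar y|\le\delta\). There (7) vanishes, the fees are exact, and

\[
X\le M(-\kappa+N\delta)=-15M\kappa/16.
\]

In all cases \(X\le M(D^2M^2F+DF+N\Lambda e^{U^*})\). Since \(au_0\ge M^{1/6}\), integrating (10) shows that \(\mathbb E^Q[X^+;U^*\ge u_0]\le1\). Also \(Q(U^*\ge u_0)\le1/15\).

These estimates are uniform in the policy. From (9) and \(w_0\le1\), the price in question is at most

\[
-7M\kappa/8+1+CM^{2/3}\le-3M\kappa/4. \tag{11}
\]

Finally, add \(M\kappa/2\) of cash to the book. Then (8) and (11) give (i) and (ii). ∎

The European options reward the holder whenever the stock leaves the network. Her concern is therefore concentrated on paths that follow it, and steering the stock along such paths costs little entropy.

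### B. Encoding Quantified Constraints

Consider Boolean variables \(x_1,\dots,x_n\), each quantified existentially or universally in this order. There are \(m\) constraints of the form "at most \(b\) of the literals in the set \(\mathcal C\) are true." Every clause has this form after its literals are negated.

Let \(N=4n\) and \(\bar z_r=z_1+\dots+z_r\). Define the *values* of the literals \(x_i\) and \(\neg x_i\) by

\[
u_i=\bar z_{4i-1}-(2i-1),\qquad u_i'=\bar z_{4i-3}-(2i-2),
\]

and put

\[
\chi_i^1=\bar z_{4i-2}-(2i-1),\qquad \chi_i^2=\bar z_{4i}-2i,\qquad \chi_i^3=u_i+u_i'-1.
\]

Once an honest holder has stored \(x_1,\dots,x_i\), she has \(u_i=x_i\), \(u_i'=1-x_i\) and \(\chi_i^1=\chi_i^2=\chi_i^3=0\). For a constraint, let \(\chi_{\mathcal C}\) be the sum of the values of its literals, minus its bound.

We shall test inequalities \(\chi\le0\). The *final tests* use the zero function, all \(\chi_i^1,\chi_i^2,\chi_i^3\), and all \(\chi_{\mathcal C}\). There is also a test of \(u_i'\) for each universal \(x_i\). In every case \(9n\chi=\psi\cdot z-b\) for an integer \(b\) and a nonincreasing profile with \(0\le\psi_k\le9nN\).

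Let \(q\ge4\) be the number of tests, and put \(R=(q+1)(9nN+1)\). Each test is a rally with its profile \(\psi\). In order of appearance, the levels start at \(2R\) and decrease by \(9nN+1\). All of them exceed \(R+4n+1\).

We build the network one step at a time. A step replaces one set of current prices by another, with all arcs between the two sets, and carries the other prices forward. To *offer a collapse*, replace 3 by \(\{2,3\}\), and then replace all prices below 3 by 1. To *offer a test* at a price \(y\in\{3,4\}\), replace \(y\) by \(\{y,H\}\), where \(H\) is the next level.

For an existential \(x_i\), move \(3\to R+4i\to3\) and offer a collapse. The honest holder makes her choice (2) at this peak. For a universal \(x_i\), proceed as follows.

1. Replace 3 by \(\{3,R+4i+1\}\). The new peak is the *upper branch* and represents \(x_i=1\). The honest holder exercises calls \(4i-2\) and \(4i-1\) there.
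2. On the *lower branch*, move \(3\to R+4i-2\to3\), offer a collapse, and move \(3\to R+4i\to3\). The honest holder exercises call \(4i-3\) at the first peak and call \(4i\) at the second.
3. On the upper branch, move \(R+4i+1\to4\) and offer the test of \(u_i'\).
4. Replace \(\{3,4\}\) by 3 and offer a collapse.

After the last variable, offer all final tests, and end with the forced collapse \(3\to2\). The last \(2N\) steps then follow. No move passes another current price, and the rallies remain apart. The network is therefore planar.

On arrival at a peak, the fee is minus the peak price times the number of calls honestly exercised there. At each exit, the number \(c\) of honestly exercised calls and their total strike \(s\) do not depend on the route taken. A collapse receives the fee \(s\). A test receives the fee \(Hc+b-\sum_k(H+\psi_k-K_k)\). All other fees vanish.

Let \(d=\bar z_N-c\). Let \(\Xi\) be the value of the shares obtained so far, at the stock prices of exercise, plus the peak fees. By (1), the scores are

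\[
\Xi+s-K\cdot z\ \text{ in a collapse},\qquad \text{at most }\ \Xi-Hd+b-\psi\cdot z\ \text{ in a test}. \tag{12}
\]

The honest holder has \(\Xi=d=0\) and attains the second bound. If the quantified system is true, she therefore has a plain strategy that scores at least 0 on every play. The next lemma provides a converse.

**Lemma 8:** Let \(\iota=1/(5n)\) and \(\kappa=\iota/(19R)\). Suppose that a divisible strategy scores at least \(-\kappa\) on every play. Fix a branch for each universal variable, and read \(u_i,u_i'\) just after the descent from the last peak of \(x_i\). Then:

(i) \(u_i,u_i'\ge-\iota\) and \(u_i+u_i'\ge1-\iota\);

(ii) for universal \(x_i\), the literal selected by the branch has value at least \(1-2\iota\);

(iii) in each constraint, the sum of the literal values exceeds its bound by at most \(\iota\).

*Proof:* Follow the chosen branches without taking an exit. The peaks are integers \(R_1<R_2<\cdots\) in \([R+2,R+4n+1]\). Call the moment after the \(j\)th descent *checkpoint* \(j\). Let \(d_j\) be the value of \(d\) there, with \(d_0=0\). Summation by parts gives

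\[
\Xi=\sum_{l\le j}R_l(d_l-d_{l-1})=\Psi_j+R_jd_j,\qquad \Psi_j=-\sum_{l<j}(R_{l+1}-R_l)d_l .
\]

A collapse is offered after every checkpoint. The strategy cannot foresee whether an exit will be taken, so (12) applies to its state at that checkpoint.

For every \(r\le N\), comparing the coefficients of \(z_k\) shows that

\[
K\cdot z\ge(r+5)\bar z_N-\sum_{k\le r}\bar z_k ,
\]

with equality if \(z\) is supported on \(\{1,\dots,r\}\). Take \(r=4i\) when \(c=2i\), and \(r=4i-3\) when \(c=2i-1\). Subtract the equality for the honest holder and use the collapse score. This gives

\[
\Psi_j+(R_j-r-5)d_j+\Phi_j\ge-\kappa, \tag{13}
\]

where, evaluated at checkpoint \(j\),

\[
\Phi_j=\begin{cases}\sum_{l\le i}(\chi_l^1+\chi_l^2+\chi_l^3),&c=2i,\\ \sum_{l<i}(\chi_l^1+\chi_l^2+\chi_l^3)+(u_i'-1),&c=2i-1.\end{cases}
\]

Let \(\Delta=\max_jd_j^-\), so that \(\Psi_j\le4n\Delta\). Let \(V\ge0\) be the largest value of a final test function at the last checkpoint. Test functions increase with \(z\). Hence each \(\chi_l^1,\chi_l^2,\chi_l^3\) is at most \(V\) at every checkpoint. Also \(u_i'-1\le d_j\) when \(c=2i-1\).

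If \(\Delta>0\), apply (13) at a checkpoint with \(d_j=-\Delta\). It gives \((R-8n-5)\Delta\le\kappa+3nV\). Since \(R\ge16n+10\), we have in all cases

\[
R\Delta\le2\kappa+6nV. \tag{14}
\]

In a test following checkpoint \(j\), the quantity \(Hd_j-\Xi\) is a combination of \(d_1,\dots,d_j\). Its weights are at least 1 and sum to \(H-R_1\le R\). Therefore (12) implies

\[
9n\chi+\sum_{l\le j}d_l^+\le\kappa+R\Delta. \tag{15}
\]

By (14) and (15), \(9nV\le3\kappa+6nV\). It follows that \(nV\le\kappa\) and \(R\Delta\le8\kappa\). Returning to (15), every tested function is at most \(\kappa\), and the zero test gives \(d_j\le9\kappa\) for all \(j\). Since literal values can only increase after they are read, (iii) follows.

Next, (13) gives \(\Phi_j\ge-(18R+9)\kappa\). The positive parts of the \(\chi\)-terms in \(\Phi_j\) total at most \(3nV\le3\kappa\). Thus, when \(c=2i\), every term of \(\Phi_j\) is at least \(-19R\kappa=-\iota\). This proves (i), because \(u_i\ge\chi_i^1\), \(u_i'\ge\chi_{i-1}^2\) for \(i>1\), and \(u_1'\ge0\).

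When \(c=2i-1\), the same bound gives \(u_i'\ge1-\iota\). This proves (ii) on the lower branch. On the upper branch, the test gives \(u_i'\le\kappa\), and then (i) yields \(u_i\ge1-2\iota\). ∎

### C. Proof of Theorem 3

*Part (a).* Deciding quantified Boolean formulas in conjunctive normal form is PSPACE-hard [18]. Apply Proposition 7 to the network above, with \(\kappa\) from Lemma 8. A true formula gives \(p\ge1\).

Conversely, suppose that a strategy with whole calls guarantees \(-\kappa\). All literal values are integers, so Lemma 8 holds with zero error. Set an existential \(x_i\) to 1 exactly when \(u_i\ge1\), and set each universal variable according to its branch. This rule is nonanticipating. Every true literal has value at least 1, and every false literal has value at least 0. By (iii), all constraints hold, so the formula is true. A false formula therefore gives \(p\le-1\).

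*Part (b).* Take a 3-CNF formula with \(m\) clauses. Quantify its variables universally, and append an existential variable \(y_j\) for each clause. For every literal of clause \(j\), require that this literal and \(\neg y_j\) are not both true. Require also that at most \(m-1\) of the \(y_j\) are true. If the formula is unsatisfiable, this system is true, and \(\bar p\ge p\ge1\).

Suppose instead that the formula is satisfiable, and that a divisible strategy guarantees \(-\kappa\). Follow the branches of a satisfying assignment. By (ii) and (iii) of Lemma 8, each \(\neg y_j\) has value at most \(3\iota\). By (i), each \(y_j\) then has value at least \(1-4\iota\). The last constraint gives

\[
m(1-4\iota)\le m-1+\iota,
\]

which is impossible because \(m<n\) and \(\iota=1/(5n)\). Hence \(\bar p\le-1\).

*Part (c).* Take a CNF formula of fixed clause width in \(N\) variables, and identify assignments with vectors \(z\in\{0,1\}^N\). Each clause is an inequality \(\alpha\cdot z\le\beta\) with \(\alpha\in\{-1,0,1\}^N\). Put \(R=1+\sum_kK_k\).

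For each pair of integers \(0\le c\le N\) and \(0\le s<R\), build the following planar network. Move \(3\to R\to3\), with peak fee \(-cR\). Offer one test per clause, with

\[
\psi_k=2(N+1-k)+\alpha_k,\qquad b=\beta+2(N+5)c-2s .
\]

Use levels \(H\ge3R\) that decrease by \(2N+2\), and end with a collapse. The exit fees are as in Section V-B.

By (12), the collapse scores \(A=Rd+s-K\cdot z\), and the best score in a test is

\[
(3R-H-2N-10)\,d-2A+\beta-\alpha\cdot z .
\]

A satisfying assignment with \(\bar z_N=c\) and \(K\cdot z=s\) thus gives a plain strategy with nonnegative scores.

Conversely, suppose that all scores are at least \(-1/2\). Being integers, they are nonnegative. From \(A\ge0\) and \(s<R\) we get \(d\ge0\). Each test then gives \(\alpha\cdot z\le\beta\), so \(z\) satisfies the formula.

Proposition 7 with \(\kappa=1/2\) now reduces satisfiability to \(O(N^3)\) pricing problems. Each has polynomial size and exactly \(N\) American calls. An algorithm as described in (c) would therefore contradict SETH. ∎

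### D. The Case of Few Strikes

The difficulty depends on having many distinct strikes. The ordering in the next statement is a special case of [7].

**Proposition 9:** If the American calls have \(s\) distinct strikes, the holder may restrict herself to at most \((N+1)^s\) sets of remaining calls. For every book and \(\varepsilon\in(0,1)\), there is a book with \(s\le\lceil1/\varepsilon\rceil\) whose price differs by at most \(\varepsilon N\max_kK_k\).

*Proof:* Sort the calls of a given strike by maturity, and replace their exercise times by the order statistics. These are stopping times, respect the maturities, and give the same payoff. So only the number of remaining calls of each strike matters. For the second claim, round the strikes up to multiples of \(\varepsilon\max_kK_k\). This changes every payoff, and hence the price, by at most the stated amount. ∎

For fixed \(\varepsilon\), the recursion of [1] thus needs only polynomially many systems of VIs. Theorems 2 and 3 show that no method has running time polynomial in \(1/\varepsilon\) as well, unless P = PSPACE.

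**Remark 10:** These are worst-case results. Theorem 2 uses a growing number of regimes, and Theorem 3 uses polynomially large European positions of both signs. We have not settled the complexity of books of long calls alone in a fixed market, nor whether the divisible problem is PSPACE-hard.
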